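\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\cl}{cl}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bbe}{\boldsymbol{\beta}}

\title{The Price of Full Spark in Cognitive Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

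\begin{abstract}
A Cognitive Receiver (CR) takes $K$ noiseless linear measurements of $N$ independent sub-channels and is rewarded for each one that it certifies as idle. In Cognitive Compressive Sensing, the CR selects some sub-channels and mixes them with a full-spark matrix, in which any $K$ columns are independent. We ask what the CR would gain if it could use any matrix. When all sub-channels have the same belief, it gains nothing: for all $K$, $N$ and occupancy rates, the optimal matrices are exactly the full-spark designs of the best size. Over arbitrary beliefs, the largest possible gain is a factor $1+(e^{-1}+o(1))/\sqrt{K\ln K}$. Although this gain is small, the exact optimum can be intricate. With three measurements and two suitable belief levels, the optimal matrices are given by the solutions of Sylvester's orchard problem, and complex coefficients can strictly outperform real ones.
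\end{abstract}

\section{Introduction}

A Cognitive Receiver (CR) that looks for idle spectrum can usually afford far fewer measurements than there are sub-channels. In the classical bandit formulation, it inspects $K$ of the $N$ sub-channels directly \cite{AL}. The Cognitive Compressive Sensing (CCS) problem of Bagheri and Scaglione \cite{BS} lets it observe $K$ linear combinations of a larger set. Their myopic rule sorts the sub-channels by belief and then optimizes how many to include.

The action in \cite{BS} is a set of columns of a fixed matrix that has {\it full spark}, meaning that any $K$ columns are independent. This is the standard requirement for recovering a whole sparse vector. The CR, however, is rewarded one sub-channel at a time, and a full-spark matrix earns nothing when too many sub-channels are busy. A matrix with dependent columns may still certify some idle sub-channels in that event. It is therefore natural to ask whether the restriction to full spark costs anything.

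The closest work on spectrum sensing optimizes within particular families of matrices. Zeinalkhani and Banihashemi \cite{ZB} consider the same goal of finding as many holes as possible from a given number of measurements, and analyze sparse ensembles with a detector that looks for zero measurements. Ferrari and Scaglione \cite{FS} design low-density group tests for a noisy model. Our reward also has a meaning in erasure coding, where full-spark matrices are the parity-check matrices of Maximum Distance Separable (MDS) codes. These codes minimize the {\it block} error probability \cite{FOK}, but the reward corresponds to {\it symbol} recovery, which is measured by the extrinsic information transfer (EXIT) function. The usual converse tool there is the area theorem \cite{AKB,RM}; see \cite{RP} for stronger bounds on systematic linear codes used at two erasure rates. In our setting, the area theorem and monotonicity give a bound that can be loose by a relative amount of order $\sqrt{\ln K/K}$. This is larger, by a factor of order $\ln K$, than the effect we want to measure.

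{\bf Contributions}: We study the immediate reward over all $K\times N$ matrices and all detectors that never declare a busy sub-channel idle.
\begin{itemize}
\item For equal beliefs, we find the exact optimum and show that only full-spark designs attain it (Theorem \ref{th.equal}). The reason is that the EXIT function of every matrix is a mixture of those of full-spark matrices. The same argument gives a sharp finite-length bound on symbol recovery for linear erasure codes.
\item For arbitrary beliefs, we show that the worst ratio between the best matrix and the best full-spark design is $1+(e^{-1}+o(1))/\sqrt{K\ln K}$ (Theorem \ref{th.price}).
\item For a family of belief vectors with two levels, we characterize all optimal matrices (Theorem \ref{th.two}). For $K=3$, they come from the planar point sets with no four points on a line and as many collinear triples as possible. The theorem of Green and Tao \cite{GT} then gives an explicit optimal matrix for large instances.
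\end{itemize}

Section \ref{sec.model} gives the model and expresses the reward through the rank function of the matrix. Section \ref{sec.opt} proves the three theorems, and Section \ref{sec.num} evaluates some small cases.

{\it Notation}: We write $\N=\{1,\ldots,N\}$, and $\cT+i$ and $\cT-i$ for adding and removing an element. The columns of $\bB$ are $\mathbf{b}_i$, and those indexed by $\cT$ form $\bB_{\cT}$. The rank of $\bB_{\cT}$ is $r(\cT)$, and the closure of $\cT$ is $\cl(\cT)=\{i:r(\cT+i)=r(\cT)\}$. The standard Gaussian density and upper tail are $\varphi$ and $Q$, and $x^+=\max(x,0)$.

\section{Problem Formulation}\label{sec.model}

\subsection{Observation and Decision Model}
We consider one time slot, with $N\geq K\geq 1$. Sub-channel $i$ is idle with probability $\omega_i\in(0,1)$, its {\it belief}, and busy with probability $p_i=1-\omega_i$, independently of the others. Let $\cS$ be the busy set. The CR chooses $\bB\in\mathbb{F}^{K\times N}$, where $\mathbb{F}$ is $\mathbb{R}$ or $\mathbb{C}$, and observes
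\[
\bth=\bB\bal ,
\]
where $\bal\in\mathbb{F}^N$ has support $\cS$.

\begin{assumption}\label{as.amp}{\it
Given $\cS$, the non-zero entries of $\bal$ are independent. Their density is positive on $\cU=\{x:|x|>\alpha^*\}$ and zero elsewhere, for some $\alpha^*\geq0$.}
\end{assumption}

\begin{assumption}\label{as.det}{\it
The CR declares a set $\mathcal{D}(\bth)$ idle and earns $|\mathcal{D}(\bth)|$. It may use any measurable rule such that $\mathcal{D}(\bth)\cap\cS=\emptyset$ with probability one.}
\end{assumption}

Assumption \ref{as.amp} covers Gaussian amplitudes, as well as amplitudes bounded away from zero as in \cite{BS}. Assumption \ref{as.det} replaces the recover-or-erase detector of \cite{BS}, which is specific to full-spark matrices.

\subsection{Reward Function}

\begin{lemma}\label{lem.reward}{\it
The largest expected reward attainable with $\bB$ is
\begin{equation}\label{eq.reward}
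R(\bB)=\E\big[N-|\cl(\cS)|\big]=\sum_{i}\omega_ih_i,\qquad h_i\triangleq\Pr\big(i\notin\cl(\cS-i)\big).
\end{equation}}
\end{lemma}
\begin{proof}
Given $\cS$, the vector $\bth$ has a density on the range of $\bB_{\cS}$. Only finitely many subspaces are spanned by columns of $\bB$, so this range is almost surely the smallest of them that contains $\bth$. The CR thus learns $\cl(\cS)\supseteq\cS$ and can declare its complement idle.

For the converse, let $i\in\cl(\cT)$ and $\cZ=\{\bth:i\in\mathcal{D}(\bth)\}$. We show that $\Pr(\bth\in\cZ\,|\,\cS=\cT)=0$. If $i\in\cT$, this is Assumption \ref{as.det}. Otherwise, write $\mathbf{b}_i=\bB_{\cT}\mathbf{c}$. The assumption, applied on the event $\cS=\cT+i$, gives $\bB_{\cT}\bbe\notin\cZ$ for almost every $(\bbe,t)$ with $t\in\cU$ and $\bbe-t\mathbf{c}\in\cU^{\cT}$. For each $\bbe\in\cU^{\cT}$, these two conditions hold whenever $|t|$ is large. By Fubini's theorem, $\bB_{\cT}\bbe\notin\cZ$ for almost every $\bbe\in\cU^{\cT}$, as required.

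Finally, $i\notin\cl(\cS)$ exactly when $i\notin\cS$ and $i\notin\cl(\cS-i)$, and these two events are independent.
\end{proof}

We call $\bB$ a {\it full-spark design on} $\A\subseteq\N$ if its columns outside $\A$ are zero and every set of at most $K$ columns in $\A$ is independent. Its reward is
\begin{equation}\label{eq.fs}
R_{\A}=\sum_{i\in\A}\omega_i\Pr\big(|\cS\cap(\A-i)|\leq K-1\big).
\end{equation}
This is the reward in \cite[Lemma 3]{BS}, with the threshold for $|\A|>K$ raised from $\lceil K/2\rceil-1$ to $K-1$. That continuous amplitudes allow the higher threshold is well known \cite{DCS}. We thus compare matrices with each one given its best detector. The {\it price of full spark} is
\begin{equation}\label{eq.price}
\Lambda_K\triangleq\sup_{N,\ \omega_1,\ldots,\omega_N}\ \frac{\max_{\bB}R(\bB)}{\max_{\A}R_{\A}} .
\end{equation}

Our converse bounds rest on the next lemma. Its first part is the differential form of the area theorem \cite{AKB}. Its second part combines the pivotal-set formula for the derivative of an EXIT function (see \cite{RM}) with the classical grouping of sets by their greedy basis (see \cite{Bj}).

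\begin{lemma}\label{lem.mono}{\it
As polynomials in $p_1,\ldots,p_N$, we have $h_i=\partial\,\E[r(\cS)]/\partial p_i$, and $h_i$ does not depend on $p_i$. For $j\neq i$, $-\partial h_i/\partial p_j$ is a finite, possibly empty, sum of products
\begin{equation}\label{eq.mono}
\prod_{k\in\cI}p_k\prod_{k\in\cJ}\omega_k ,
\end{equation}
where $\cI$ and $\cJ$ are disjoint subsets of $\N-i-j$ and $|\cI|\leq K-1$.}
\end{lemma}
\begin{proof}
The derivative of $\E[r(\cS)]$ in $p_i$ is $\E[r(\cS+i)-r(\cS-i)]=h_i$. In the same way, with $\cT=\cS-i-j$,
\[
-\partial h_i/\partial p_j=\Pr\big(i\notin\cl(\cT),\ i\in\cl(\cT+j)\big).
\]
Scan $\cT$ in increasing order, keeping each element that is not in the closure of those already kept. The result is a given independent set $\cI\subseteq\N-i-j$ exactly when $\cT$ contains $\cI$ and avoids
\[
\cJ=\big\{k\in(\N-i-j)\setminus\cI:\ k\notin\cl(\cI\cap\{1,\ldots,k-1\})\big\}.
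\]
This has probability \eqref{eq.mono}. The event above depends only on $\cl(\cT)=\cl(\cI)$, and $i\notin\cl(\cI)$ forces $|\cI|\leq K-1$.
\end{proof}

\section{Study of the Optimal Sensing Matrix}\label{sec.opt}

\subsection{Analysis for equal beliefs}
Let $p_i=p$ and $\omega_i=\omega$ for all $i$. Then $R(\bB)=\omega H(p)$, where $H=\sum_ih_i$. Let $X_m$ be binomial with parameters $m$ and $p$. For a full-spark design on $m$ sub-channels, $H$ equals
\[
H_m(p)\triangleq m\Pr(X_{m-1}\leq K-1),\qquad H_0\triangleq0 .
\]
We show that every matrix behaves like a full-spark design of random size. This size may exceed $N$, but its mean does not.

\begin{lemma}\label{lem.mix}{\it
Let $\bB$ have $n$ non-zero columns. There is a probability distribution $(\nu_m)$ on $\{0,K,K+1,\ldots\}$, with mean $n$ and independent of $p$, such that $H(p)=\sum_m\nu_mH_m(p)$ for $0<p<1$.}
\end{lemma}
\begin{proof}
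By Lemma \ref{lem.mono}, $-H'(p)$ is a finite sum of terms $p^a\omega^b$ with $a\leq K-1$. Each term equals $p^{K-1}\omega^b(1-\omega)^{-(K-1-a)}$. Expanding the last factor gives
\[
-H'(p)=p^{K-1}\sum_{j\geq0}c_j\omega^j,\qquad c_j\geq0 .
\]
For $m>K$, we have $H_m(1)=0$ and
\[
-H_m'(p)=m(m-1)\binom{m-2}{K-1}p^{K-1}\omega^{m-K-1}.
\]
Hence $-H'=\sum_{m>K}\nu_m(-H_m')$ with $\nu_m\geq0$. Since $H_K\equiv K$, we put $\nu_K=H(1)/K$. Integration from $p$ to $1$ then gives $H=\sum_{m\geq K}\nu_mH_m$.

By the first part of Lemma \ref{lem.mono}, $\int_0^1H=r(\N)$ and $\int_0^1H_m=K$ for $m\geq K$. So $\sum_{m\geq K}\nu_m=r(\N)/K\leq1$, and we give the remaining mass to $m=0$. As $p\downarrow0$, we have $H_m(p)\uparrow m$ and $H(p)\to n$. Monotone convergence shows that the mean is $n$.
\end{proof}

The marginal increment of $H_m$ is
\[
\Delta_m\triangleq H_{m+1}-H_m=\Pr(X_m\leq K-1)-K\Pr(X_m=K),
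\]
where we used $mp\Pr(X_{m-1}=K-1)=K\Pr(X_m=K)$. The ratio $\Pr(X_m=K)/\Pr(X_m\leq K-1)$ is zero for $m<K$. It then increases strictly to infinity, because $\binom mj/\binom mK$ decreases strictly to zero for each $j<K$. Let $m^*\geq K$ be the least $m$ with $\Delta_m\leq0$. As $\Pr(X_m\leq K-1)$ is non-increasing in $m$, we obtain
\begin{equation}\label{eq.delta}
1=\Delta_0=\cdots=\Delta_{K-1}>\Delta_K>\cdots>\Delta_{m^*},\qquad \Delta_m<0\ \text{ for } m>m^* .
\end{equation}

\begin{theorem}\label{th.equal}{\it
For equal beliefs, every $K\times N$ matrix satisfies
\[
R(\bB)\leq\omega H_{\min(N,m^*)}(p).
\]
Equality holds if and only if $\bB$ is a full-spark design on a set whose size maximizes $H_m(p)$ over $m\leq N$.}
\end{theorem}
\begin{proof}
Take $n\leq N$ and $\nu$ from Lemma \ref{lem.mix}. Suppose that $N\leq m^*$. By \eqref{eq.delta}, we can choose $\gamma$ with $\Delta_N^+<\gamma<\Delta_{N-1}$, and then $H_m<H_N+\gamma(m-N)$ for all $m\neq N$. Averaging over $\nu$ gives $H\leq H_N+\gamma(n-N)\leq H_N$. Equality forces $\nu$ to be the point mass at $N$.

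If $N>m^*$, we average $H_m\leq H_{m^*}$ instead. Equality forces $\nu$ to be supported on $\{m^*,m^*+1\}$. Its mean is an integer, so it is again a point mass.

In both cases, equality implies that $H=H_n$ as functions of $p$. Let $\A$ index the non-zero columns. Integration gives $\E[r(\cS)]=\E[\min(|\cS\cap\A|,K)]$. Since $r(\cT)\leq\min(|\cT\cap\A|,K)$ for every $\cT$, all these inequalities are equalities, and $\bB$ is a full-spark design on $\A$. Such a design has reward $\omega H_n(p)$, which meets the bound exactly when $n$ is a maximizer.
\end{proof}

Since $\Delta_K=1-(K+1)p^K$, it follows that for $N>K$ the direct inspection of $K$ sub-channels is optimal among all matrices exactly when $p\geq(K+1)^{-1/K}$. The proof uses only the rank function, so it also applies to codes.

\begin{corollary}{\it
Let a linear code of length $N$, over any field, have $K$ parity checks. If symbols are erased independently with probability $p$, the expected number of erased symbols determined by the unerased ones is at most $pH_m(p)$, where $m=\min(N,m^*)$. Over fields with at least $m$ elements, this is attained by an MDS code on $m$ coordinates with the other coordinates uncoded.}
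\end{corollary}
\begin{proof}
Let $\bB$ be the parity-check matrix and $\cS$ the erased set. An erased symbol $i$ is determined exactly when $i\notin\cl(\cS-i)$, so the expectation is $pH(p)$. A $K\times m$ Vandermonde matrix, padded with zero columns, attains the bound.
\end{proof}

\subsection{Analysis for arbitrary beliefs}
With unequal beliefs, a full-spark design exposes sub-channels that are almost surely idle to erasures caused by the others. We now determine how much this can cost.

All asymptotics in this subsection are for $K\to\infty$, uniformly in $N$, the beliefs and $\bB$. Define $z>0$ by $\varphi(z)=K^{-1/2}$, so that $z\sim\sqrt{\ln K}$. For fixed $u\in\mathbb{R}$ and $c>0$, the estimate $Q(x)\sim\varphi(x)/x$ gives
\begin{align}
Q(z+u/z)&=\frac{e^{-u}+o(1)}{z\sqrt K},\label{eq.Q}\\
\min_{b\geq0}\big[b+c\sqrt K\,Q(b)\big]&=z+\frac{1+\ln c+o(1)}{z}.\label{eq.min}
\end{align}
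In \eqref{eq.min}, the function is convex and its minimum is at $b^2=z^2+2\ln c$. We also use the following case of the Cram\'er--Feller theorem \cite{Fe}. If $X$ is a sum of independent Bernoulli variables, with mean $\mu$ and variance $V\geq K^{2/3}/2$, then
\begin{equation}\label{eq.feller}
\Pr\big(X\geq\mu+x\sqrt V\big)=(1+o(1))\,Q(x)\quad\text{uniformly for }0\leq x\leq3z .
\end{equation}

The converse will come from increasing the odds of all sub-channels by a common factor. By Lemma \ref{lem.mono}, $h_i$ cannot fall faster along this path than a Gaussian tail of a certain width. Keeping $h_i$ large therefore uses extra area, and the total area is at most $K$. The next lemma supplies the required estimate, by a two-crossing comparison of the kind used in \cite{KN}.

\begin{lemma}\label{lem.gauss}{\it
Fix $\eta\in(0,1)$ and put $\zeta=z+(1-\eta)/z$. For $\sigma\geq K^{1/3}$, let $w=3z/\sigma$, $\delta=\zeta/\sigma$ and
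\[
\chi(s)=\begin{cases}(1-\eta/4)\,e^s\sqrt K/\sigma,& s\leq0,\\ 1-e^{-s}-\delta,& s>0.\end{cases}
\]
Let $g$ be positive, smooth and integrable on $\mathbb{R}$. Suppose that $g$ is non-increasing on $[-w,w]$, or that $(\ln g)''\geq-\sigma^2$ on $[-w,w]$. Then $\int\chi g\geq0$, provided that $K\geq K_0(\eta)$.}
\end{lemma}
\begin{proof}
Put $c=1-\eta/3$ and $\xi=\zeta+9z^2/(2\sigma)=\zeta+o(1/z)$. For large $K$, we have $2\xi\leq3z$ and $\xi\leq c\sqrt K$, and $\chi\geq0$ outside $[-w,w]$. For $|x|\leq3z$, the bounds $e^{-w}=1-o(1)$ and $1-e^{-s}\geq s-s^2/2$ (for $s\geq0$) give
\[
\sigma\chi(x/\sigma)\geq\chi_0(x)\triangleq\begin{cases}c\sqrt K,&x\leq0,\\ x-\xi,&x>0.\end{cases}
\]
With $G(x)=g(x/\sigma)$, it suffices to prove that $\int_{-3z}^{3z}\chi_0G\geq0$. The function $\chi_0$ is negative only on $(0,\xi)$. If $G(-x)\geq G(x)$ for $x\in(0,\xi)$, the contribution of $(-\xi,0)$ outweighs this negative part. This settles the non-increasing case.

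In the other case, choose $a>0$ and $b\in\mathbb{R}$ so that $a\varphi(x-b)$ agrees with $G(x)$ at $x=0$ and $x=\xi$. The function $\ln G(x)-\ln(a\varphi(x-b))$ is convex on $[-3z,3z]$ and vanishes at these two points. It is therefore non-positive between them and non-negative elsewhere. Hence $\chi_0(x)G(x)\geq a\chi_0(x)\varphi(x-b)$, and it remains to show that
\[
I(b)\triangleq\int_{-3z}^{3z}\chi_0(x)\varphi(x-b)\,dx\geq0 .
\]
For $b\leq0$, the reflection about $0$ used above applies. For $b\geq\xi$, reflection about $\xi$ shows that the integral over $(0,2\xi)$ is non-negative. For $0<b<\xi$, we use $\int_0^\infty(x-\xi)\varphi(x-b)\,dx\geq b-\xi$ and remove the two tails:
\[
I(b)\geq c\sqrt K\,Q(b)+b-\xi-\sqrt K\,Q(3z)-\varphi(3z-b).
\]
The last two terms are $O(K^{-1/2})$. By \eqref{eq.min}, $I(b)\geq(\eta+\ln c-o(1))/z$, which is positive because $\ln(1-\eta/3)>-\eta$.
\end{proof}

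\begin{theorem}\label{th.price}{\it
As $K\to\infty$,
\[
\Lambda_K=1+\frac{e^{-1}+o(1)}{\sqrt{K\ln K}} .
\]
The upper bound remains valid if $\A$ in \eqref{eq.price} is restricted to sets of sub-channels with the largest beliefs.}
\end{theorem}
\begin{proof}
Steps 1--3 prove the upper bound, and Step 4 proves the lower bound.

{\it Step 1: a full-spark design.} Fix $\eta$ and $\zeta$ as in Lemma \ref{lem.gauss}, and order the sub-channels so that $p_1\leq\cdots\leq p_N$. Write $\mu_{\cT}=\sum_{k\in\cT}p_k$ and $V_{\cT}=\sum_{k\in\cT}p_k\omega_k$. Let $\A=\{1,\ldots,m\}$ be the shortest initial segment for which
\begin{equation}\label{eq.A}
\mu_{\A}+\zeta\sigma\geq K,\qquad\text{where }\sigma^2\triangleq V_{\A}+K^{2/3}.
\end{equation}
If there is none, take $\A=\N$. Put $C=\sum_{i\in\A}\omega_i$.

For large $K$, the empty set fails \eqref{eq.A}, and adding a sub-channel raises its left side by at most $2$. Thus $\mu_{\A}+\zeta\sigma\leq K+2$. If $V_{\A}\geq K^{2/3}/2$, then \eqref{eq.feller} gives
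\[
\Pr(|\cS\cap\A|\geq K)\leq(1+o(1))\,Q(\zeta-2/\sigma)=(1+o(1))\,Q(\zeta).
\]
Otherwise $V_{\A}\leq\sigma^2/3$, and Bernstein's inequality bounds the same probability by $\exp(-(3/2-o(1))\zeta^2)=o(Q(\zeta))$. By \eqref{eq.fs} and \eqref{eq.Q},
\begin{equation}\label{eq.ach}
R_{\A}\geq C\Big(1-\frac{e^{\eta-1}+o(1)}{z\sqrt K}\Big).
\end{equation}
We will show that every matrix satisfies
\begin{equation}\label{eq.conv}
R(\bB)\leq C\big(1+O(zK^{-2/3})\big).
\end{equation}
Since $zK^{-2/3}=o(1/(z\sqrt K))$ and $\eta$ is arbitrary, \eqref{eq.ach} and \eqref{eq.conv} give the upper bound.

If $\A=\N$, then $R(\bB)\leq C$ by \eqref{eq.reward}. We may therefore assume that \eqref{eq.A} holds. For large $K$ we then have $\mu_{\A}\leq K$, $\sigma^2\leq2K$ and $\mu_{\A}=K-O(z\sqrt K)$. The ordering of the beliefs gives
\begin{equation}\label{eq.order}
V_{\A}\geq\omega_m\mu_{\A},\qquad C\geq\mu_{\A}\,\omega_m/p_m .
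\end{equation}
Let $w$, $\delta$ and $\chi$ be as in Lemma \ref{lem.gauss}, for this $\sigma$.

{\it Step 2: the transition of each sub-channel.} For $s\in[-\infty,\infty]$, let
\[
p_k(s)=\frac{p_ke^s}{\omega_k+p_ke^s},\qquad \omega_k(s)=1-p_k(s),
\]
so that $p_k'(s)=p_k(s)\omega_k(s)$. Define $h_i(s)$, $\mu_{\cT}(s)$ and $V_{\cT}(s)$ with these probabilities; an omitted argument means $s=0$. As $h_i(s)$ is continuous and non-increasing, there is a random variable $Z_i\in[-\infty,\infty]$ with $\Pr(Z_i>s)=h_i(s)$ for real $s$. The first part of Lemma \ref{lem.mono} gives
\begin{equation}\label{eq.area}
\sum_i\E[p_i(Z_i)]=\int_{\mathbb{R}}\sum_ih_i(s)p_i'(s)\,ds=r(\N)\leq K .
\end{equation}
By the second part, the density $-h_i'(s)$ of $Z_i$ on $\mathbb{R}$ is a finite sum of functions
\[
g(s)=p_j(s)\omega_j(s)\prod_{k\in\cI}p_k(s)\prod_{k\in\cJ}\omega_k(s),\qquad|\cI|\leq K-1 .
\]
We check that Lemma \ref{lem.gauss} applies to each of them. With $\cT=(\cI\cup\cJ)+j$,
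\[
(\ln g)'=|\cI|+1-\mu_{\cT}(s)-p_j(s)\leq K-\mu_{\cT}(s),\qquad(\ln g)''\geq-V_{\cT}(s)-1 .
\]
If $\mu_{\cT}(-w)\geq K$, then $g$ is non-increasing on $[-w,w]$. Otherwise $\mu_{\cT}\leq Ke^w$, because $(\ln p_k)'\leq1$. The terms $p_k(\omega_k-\omega_m)$ are non-negative on $\A$ and non-positive outside it, so $V_{\cT}-\omega_m\mu_{\cT}\leq V_{\A}-\omega_m\mu_{\A}$. With \eqref{eq.order}, this yields
\[
V_{\cT}\leq V_{\A}+\omega_m(Ke^w-\mu_{\A})\leq V_{\A}Ke^w/\mu_{\A}.
\]
Since $|(\ln(p_k\omega_k))'|\leq1$, for $|s|\leq w$ and large $K$ we get
\[
V_{\cT}(s)\leq V_{\A}Ke^{2w}/\mu_{\A}\leq V_{\A}+\sigma^2O(w+z/\sqrt K)\leq V_{\A}+O(z\sqrt K)\leq\sigma^2-1 .
\]
Thus $(\ln g)''\geq-\sigma^2$ on $[-w,w]$, and the lemma applies in both cases. As $\chi(\pm\infty)\geq0$, we conclude that
\begin{equation}\label{eq.chi}
\E[\chi(Z_i)]\geq0\quad\text{for every }i .
\end{equation}

{\it Step 3: exchanging area for reward.} Define
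\[
\lambda=\big(p_m/\omega_m+\delta p_m\big)^{-1},\qquad u_i=\big(\omega_i-\lambda p_i(1+\delta\omega_i)\big)^+ .
\]
The function $p/(1-p)+\delta p$ increases with $p$. So the expression inside $(\cdot)^+$ is non-negative for $i\in\A$ and non-positive for $i\notin\A$. We claim that, for all $s\in[-\infty,\infty]$,
\begin{equation}\label{eq.dual}
\lambda p_i(s)+u_i-\omega_i\mathbf{1}\{s>0\}\ \geq\ \lambda p_i\omega_i\,\chi(s).
\end{equation}
For $s>0$, the left side is at least $\lambda(p_i(s)-p_i-\delta p_i\omega_i)$, and the claim follows from
\[
p_i(s)-p_i=\frac{p_i\omega_i(e^s-1)}{\omega_i+p_ie^s}\geq p_i\omega_i(1-e^{-s}).
\]
For $s\leq0$, the left side is at least $e^s(\lambda p_i+u_i)$. The ratio $(\lambda p_i+u_i)/(\lambda p_i\omega_i)$ equals $1/\omega_i$ outside $\A$ and $1/(\lambda p_i)-\delta$ on $\A$. In both cases it is at least $1/\omega_m$. By \eqref{eq.order},
\[
1/\omega_m\geq1/\sqrt{\omega_m}\geq\sqrt{\mu_{\A}}/\sigma\geq(1-\eta/4)\sqrt K/\sigma ,
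\]
which completes the proof of \eqref{eq.dual}.

Setting $s=Z_i$ in \eqref{eq.dual} and using \eqref{eq.chi} gives $\omega_ih_i\leq\lambda\E[p_i(Z_i)]+u_i$. We sum over $i$, and apply \eqref{eq.area} and then \eqref{eq.A}:
\[
R(\bB)\leq C+\lambda(K-\mu_{\A}-\delta V_{\A})\leq C+\lambda\delta(\sigma^2-V_{\A})=C+\lambda\delta K^{2/3}.
\]
Here $\lambda\leq\omega_m/p_m\leq C/\mu_{\A}$ and $\delta\leq\zeta K^{-1/3}$, so \eqref{eq.conv} follows.

{\it Step 4: a matching example.} Take $K^3$ sub-channels with busy probability $K^{-2}$, and $L=\lceil(e-1)K^3\rceil$ with busy probability $K^{-5}$. Let one row of $\bB$ be the sum of the second group. Let the other $K-1$ rows form a full-spark design on $\lfloor K^2(K-z\sqrt K)\rfloor$ members of the first group. The second group is entirely idle with probability $1-O(K^{-2})$. By \eqref{eq.feller} and \eqref{eq.Q},
\begin{align*}
K^{-2}R(\bB)&\geq(e-1)K+(K-z\sqrt K)\big(1-(1+o(1))Q(z)\big)-O(1)\\
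&=eK-\sqrt K\big(z+(1+o(1))/z\big).
\end{align*}

Now let $\A$ be any set, and write the number of its members in the first group as $K^2(K-b\sqrt K)$, where $b\geq0$. A full-spark design on $\A$ earns at most $|\A|$, and earns nothing if at least $K$ of these members are busy. If $b\geq2z$, then $K^{-2}R_{\A}\leq eK+1-2z\sqrt K$. If $b<2z$, then \eqref{eq.feller} gives
\begin{align*}
K^{-2}R_{\A}&\leq(eK+1-b\sqrt K)\big(1-(1+o(1))Q(b)\big)\\
&\leq eK+1-\sqrt K\big[b+(e-o(1))\sqrt K\,Q(b)\big].
\end{align*}
We apply \eqref{eq.min} with fixed $c<e$ and let $c\uparrow e$. In both cases,
\[
K^{-2}R_{\A}\leq eK-\sqrt K\big(z+(2-o(1))/z\big).
\]
Hence $R(\bB)/\max_{\A}R_{\A}\geq1+(1-o(1))/(ez\sqrt K)$.
\end{proof}

In particular, the sort-and-search rule of \cite[Corollary 1]{BS}, applied to the reward \eqref{eq.fs}, comes within the factor in Theorem \ref{th.price} of every matrix, for every belief vector.

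\subsection{Analysis for two belief levels}
We now show that the exact optimum can depend on incidence geometry. Let $n>K\geq2$. Call a $K\times n$ matrix {\it admissible} if any $K-1$ of its columns are independent and any $K+1$ have rank $K$. These are the parity-check matrices of MDS and near-MDS codes \cite{DL}. Call an admissible matrix {\it extremal} if it has the largest number of singular $K\times K$ submatrices among admissible matrices over $\mathbb{F}$.

Write $[n]=\{1,\ldots,n\}$. A {\it generic completion} of a $K\times n$ matrix appends $N-n$ columns so that the rank function becomes
\[
r_0(\cT)=\min\big(K,\ r(\cT\cap[n])+|\cT\setminus[n]|\big).
\]
Almost every choice of the new columns has this property.

\begin{theorem}\label{th.two}{\it
Fix $n>K\geq2$. Let $N$ be sufficiently large, and then let $\varepsilon>0$ be sufficiently small. Suppose that
\[
p_i=\frac{K}{N-2^{-n}}\quad(i\leq n),\qquad p_i=\varepsilon\quad(i>n).
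\]
Then the matrices that maximize $R(\bB)$ are exactly the generic completions of extremal $K\times n$ matrices.}
\end{theorem}
\begin{proof}
The reward depends only on the rank function. For fixed $N$ there are finitely many rank functions, so one choice of $\varepsilon$ will serve for all comparisons.

We first show that an optimal matrix is a generic completion of its first $n$ columns. We always have $r\leq r_0$. If $r\neq r_0$, choose $\cT$ with $r(\cT)<r_0(\cT)$ and with $j=|\cT\setminus[n]|\geq1$ as small as possible. A set with fewer than $j$ elements outside $[n]$ has the same rank under $r$ and $r_0$. Its closure under $r$ therefore contains its closure under $r_0$. For $i\in\cT\setminus[n]$, the containment is strict for the set $\cT-i$, since $i$ belongs to the first closure only. Passing to $r_0$ thus gains at least a positive constant times $\varepsilon^{j-1}$ in \eqref{eq.reward}, and loses $O(\varepsilon^j)$. This is a strict improvement for small $\varepsilon$.

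Next we compare generic completions. Put $\kappa=2^{-n}$ and $y=p_1/\omega_1$, so that $N-K=K/y+\kappa$. As $\varepsilon\to0$, the reward of a generic completion tends to $\omega_1^nW$, where
\[
W=\sum_{\cT\subseteq[n]:\ r(\cT)<K}y^{|\cT|}\big(N-|\cl(\cT)|\big).
\]
All closures in this sum lie in $[n]$. For a full-spark matrix, the sum is $W_0=\sum_{|\cT|<K}y^{|\cT|}(N-|\cT|)$. We let $N\to\infty$, so that $y\to0$. Implied constants below depend only on $n$ and $K$.

If some $K-1$ of the first $n$ columns are dependent, then $\cl(\cT)\neq\cT$ for some $\cT\subseteq[n]$ with $|\cT|\leq K-2$. In this case
\[
W-W_0\leq-y^{K-2}+2^nNy^K<0,
\]
and the matrix is not optimal.

Suppose instead that any $K-1$ of them are independent. Let $D_j$ count the $j$-subsets of $[n]$ of rank less than $K$. Sets with at most $K-2$ elements are closed. By double counting, $|\cl(\cT)|-|\cT|$ sums to $KD_K$ over the $(K-1)$-subsets, and to $(K+1)D_{K+1}$ over the singular $K$-subsets. Therefore
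\begin{align*}
W-W_0&=-KD_Ky^{K-1}+\big[(N-K)D_K-(K+1)D_{K+1}\big]y^K+ND_{K+1}y^{K+1}+O(y^{K+1})\\
&=(\kappa D_K-D_{K+1})\,y^K+O(y^{K+1}).
\end{align*}
For large $N$ and then small $\varepsilon$, an optimal matrix must maximize $\kappa D_K-D_{K+1}$. This quantity is zero for full spark, and it is negative if $D_{K+1}\geq1$, because $D_K<2^n$. So $D_{K+1}=0$, and $D_K$ is as large as possible subject to this. The first $n$ columns are thus extremal.

Finally, for an admissible matrix, $r_0(\cT)=\min(K,|\cT|)$ except on the $D_K$ singular subsets of $[n]$, where it equals $K-1$. The reward $\sum_i\E[r_0(\cS+i)-r_0(\cS)]$ is linear in $r_0$, and the beliefs are constant on $[n]$. So the reward depends only on $D_K$, and the generic completions of all extremal matrices are optimal.
\end{proof}

For $K=3$, view the columns as points of the projective plane. An extremal matrix is then a set of $n$ distinct points, no four on a line, with as many collinear triples as possible. Finding such sets is the orchard problem \cite{BGS}. Green and Tao \cite[Theorem 1.3]{GT} proved that, for all sufficiently large $n$, a set of $n$ points in the real plane has at most $\lfloor n(n-3)/6\rfloor+1$ lines through exactly three of its points. The constructions used below are the classical ones from groups on cubic curves \cite{BGS,GT}.

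\begin{corollary}{\it
Let $K=3$, let $n$ be sufficiently large, and take the beliefs of Theorem \ref{th.two}. Every generic real completion of the columns
\[
\mathbf{b}_j=\Big(\cos\frac{\pi j}{n},\ \sin\frac{\pi j}{n},\ \sin\frac{3\pi j}{n}\Big)^T,\qquad j=1,\ldots,n,
\]
is optimal among real matrices. If $9$ divides $n$, some complex matrix has a strictly larger reward than every real matrix.}
\end{corollary}
\begin{proof}
Consider an abelian group of order $n$ in which $3x=0$ has $\tau$ solutions. By inclusion--exclusion, it has $(n^2-3n+2\tau)/6$ three-element subsets with sum zero.

Up to sign, the determinant of the vectors $(\cos t,\sin t,\sin3t)^T$ at $t_1,t_2,t_3$ is
\[
4\sin(t_1-t_2)\sin(t_2-t_3)\sin(t_3-t_1)\sin(t_1+t_2+t_3).
\]
So three distinct columns are dependent exactly when their indices sum to zero modulo $n$. No two columns are proportional, and two indices determine the third, so the matrix is admissible. With $\tau=\gcd(3,n)$, it has $\lfloor n(n-3)/6\rfloor+1$ singular triples. By the Green--Tao bound, it is extremal over $\mathbb{R}$.

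A smooth complex plane cubic has a group law, isomorphic to $(\mathbb{R}/\mathbb{Z})^2$, in which three distinct points are collinear exactly when they sum to zero. No line contains four of its points. If $9$ divides $n$, a subgroup isomorphic to $\mathbb{Z}_3\times\mathbb{Z}_{n/3}$ has $\tau=9$, and so has $n(n-3)/6+3$ collinear triples. No real matrix is then extremal over $\mathbb{C}$, and Theorem \ref{th.two} with $\mathbb{F}=\mathbb{C}$ gives the second claim.
\end{proof}

\section{Numerical Examples}\label{sec.num}
Table \ref{tab} evaluates Theorem \ref{th.equal} for $N=20$, with the budgets and stationary occupancy rates used in \cite{BS}. The entries are one-slot expected rewards computed from the formulas. For comparison, direct inspection earns $K\omega$, and $K$ disjoint pools of the best size, with one row each, earn $K\max_m m\omega^m$.

\begin{table}[!htb]
\centering
\caption{Expected reward for equal beliefs and $N=20$.}\label{tab}
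\begin{tabular}{cc|ccc|c}
$K$ & $p$ & Direct & Disjoint pools & Best matrix & $m^*$\\ \hline
3 & 0.3 & 2.10 & 3.09 & 3.65 & 7\\
3 & 0.2 & 2.40 & 4.92 & 5.96 & 11\\
5 & 0.3 & 3.50 & 5.15 & 6.63 & 12\\
5 & 0.2 & 4.00 & 8.19 & 10.92 & 18
\end{tabular}
\end{table}

The effect of unequal beliefs is already visible for $K=2$. Take two sub-channels with $p_i=1/3$ and six with $p_i\to0$. The best full-spark designs that contain zero, one or both of the first two earn $6$, $20/3$ and $20/3$ in the limit. Giving one row to each group earns $6+8/9$. Hence $\Lambda_2\geq31/30$.

\section{Conclusion}
We treated the CCS sensing matrix as a free design variable. Full spark is exactly optimal for equal beliefs, and its worst-case relative loss for arbitrary beliefs is asymptotic to $1/(e\sqrt{K\ln K})$. Removing the loss completely can require solving an extremal problem of incidence geometry.

These results concern one slot with independent beliefs, noiseless measurements and a detector that causes no collisions. They do not cover the multi-slot problem with exact posteriors, which need not remain independent, or detectors that tolerate occasional collisions. The exact value of $\Lambda_K$ for fixed $K\geq2$ also remains open.

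\end{document}
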